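\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\md}{mdim}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Logan's theorem without a clock]{Logan's Theorem Without a Clock:
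Lobe Masses Almost Surely Determine Noisy Stationary Bandpass Signals
above the Landau Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Signed Cumulative Distribution Transform separates a 1-D signal into a
part that is moved by time warps and a part that is not, namely the ordered
list of the masses of its lobes. We prove that for a large class of random
signals the second part determines the first. Let $s$ be a stationary
ergodic signal of finite variance, with frequencies $0<a\le|\omega|\le b$,
that contains an independent Gaussian component, however weak, filling the
band. Suppose that the mean number of zeros per unit time exceeds the Landau
rate $(b-a)/\pi$, as it always does when $b<2a$. Then the lobe masses almost
surely determine $s$ up to a shift. Hence one copy of $s$, distorted by an
arbitrary unknown increasing homeomorphism of the time axis, determines both
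$s$ and the homeomorphism up to a shift. Uniqueness holds within a set of
signals of probability one, and uses the whole time axis. Below the Landau
rate, the linearized problem has an infinite-dimensional kernel. The proof
recovers a tangent space from the lobe masses by optimal denoising, and then
reads the missing times from that space.
\end{abstract}

\maketitle

\section{Introduction}

A useful signal transform makes some physical operation simple. For
transport transforms this operation is a deformation of time. The Cumulative
Distribution Transform \cite{park} represents a positive signal by the
quantile function of its normalized mass. Aldroubi, D\'iaz Mart\'in, Medri,
Rohde and Thareja \cite{scdt} extended it to signed signals $s=s^+-s^-$.
With the uniform reference on $[0,1]$, their Signed Cumulative Distribution
Transform (SCDT) is
\[
\widehat s=\big((s^+)^\star,\ \|s^+\|_1,\ (s^-)^\star,\ \|s^-\|_1\big),
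\]
where $(s^\pm)^\star$ is the quantile function of $s^\pm/\|s^\pm\|_1$. If
$s_g=g'\cdot s\circ g$ is a warped copy of $s$, then
\begin{equation}\label{eq:comp}
\widehat{s_g}=\big(g^{-1}\circ(s^+)^\star,\ \|s^+\|_1,\
g^{-1}\circ(s^-)^\star,\ \|s^-\|_1\big).
\end{equation}
This composition property gives the warp $g$ when the template $s$ is known.
It also gives linear separability of finite samples from two warp classes,
provided that the classes are disjoint \cite{scdt}.

Both uses lead to the same question. \emph{When does a warp class determine
its template?} Equivalently, when can $s$ and $g$ both be recovered from the
single observation $s_g$? For a strictly positive signal and an unrestricted
warp there is no hope, since only the total mass survives. Signed signals
are different. The function $(s^+)^\star$ jumps across each negative lobe,
and $(s^-)^\star$ jumps across each positive lobe. By \eqref{eq:comp}, a
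warp changes the values of these functions but not the positions of their
jumps. Thus one real number survives for each lobe, namely its mass.

The question is therefore one of sampling and reconstruction, a direction
proposed at the end of \cite{scdt}. The samples are the lobe masses. We know
their order and nothing else about when they were taken. We show that, for
stationary bandpass signals containing some in-band Gaussian noise, such
samples almost surely suffice once they outnumber the degrees of freedom.

\subsection{Related work}
Logan \cite{logan} proved that a bandpass signal occupying less than an
octave is determined, up to a factor, by the \emph{times} of its zero
crossings, if it shares no zeros with its Hilbert transform other than
simple real ones. These times are exactly what a warp destroys. On the other
side, a real polynomial with only real critical points is determined by its
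ordered critical values up to an affine change of variable \cite{davis}.
Theorems of MacLane and Vinberg give the same for entire functions whose
derivative lies in the Laguerre--P\'olya class; see \cite{comb}. Those
results require all zeros of the signal to be real. For a Gaussian bandpass
signal a positive proportion of the zeros are not.

Sampling of warped bandlimited signals with a known warp goes back to
\cite{clark}. Uniqueness results for an unknown warp restrict it, for
example to entire functions \cite{xia} or to a prescribed family
\cite{elhami}. Smooth warps of stationary processes can be estimated from
time-scale statistics \cite{clerc,presvots}. In functional data analysis,
Chakraborty and Panaretos \cite{cp} proved that unrestricted warps are
identifiable from the law of the data when the amplitude has rank one, and
gave counterexamples in higher rank. Within the SCDT framework, parametric
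estimation, classification and shift recovery under noise are studied in
\cite{thareja,rubaiyat,antil}. We know of no earlier result that recovers a
bandpass process and an arbitrary warp exactly from one realization.

Our proof adapts several known ideas. That generic solutions of the same
measurement equations share a tangent space underlies Connelly's work on
global rigidity \cite{connelly}. The relation between small-noise estimation
and dimension is due to Wu and Verd\'u \cite{wu}, and the relation between
information dimension and bandwidth is studied in \cite{geiger}. The use of
the score function to find normal spaces of a finite-dimensional data
manifold appears in \cite{stanczuk}. Identity \eqref{eq:logan} below is
Logan's device. The last step is an infinite-dimensional form of the way
Sidelnikov and Shestakov \cite{ss} recover the evaluation points of a
generalized Reed--Solomon code.

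\subsection{Contributions}
Our main result, Theorem \ref{thm:main}, concerns the noisy bandpass signals
of Definition \ref{def:noisy} whose rate of zeros exceeds the Landau rate.
Outside null sets, the only warps that carry one such signal to another are
affine, and they are translations if the two signals have the same law. No
smoothness, size or independence assumption is made on the warp. For these
signals we deduce exact recovery of the template and the warp up to a shift,
and approximate recovery from finitely many inexact masses. We also show
that no stationary ergodic change of clock lowers their bandwidth per lobe.

\subsection{Outline}
Section \ref{sec:main} states the main theorem and Section \ref{sec:app}
its consequences. Section \ref{sec:sum} discusses what remains open. The
proofs are in Section \ref{sec:proofs}, and the Appendix contains the
classical facts and technical lemmas that they use.

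\section{Lobe Masses of Bandpass Signals}\label{sec:main}

\subsection{The warp-invariant part of the SCDT}
A continuous function $s:\R\to\R$ is \emph{oscillating} if its zeros form a
closed discrete set, unbounded above and below, and it changes sign at each
of them. We list the zeros $t_j=t_j(s)$ in increasing order, with
$t_{-1}<0\le t_0$. The \emph{lobe masses} of $s$ are
\[
m_j(s)=\int_{t_j}^{t_{j+1}}s(t)\,dt,\qquad j\in\Z .
\]
If $s$ is restricted to a finite run of lobes, the jumps of $(s^+)^\star$
occur at the partial sums of the positive masses, divided by $\|s^+\|_1$.
The same holds for the negative part.

A \emph{warp} is any increasing homeomorphism $g$ of $\R$. The warped signal
$s_g$ is the locally finite signed measure that gives $[u,v]$ the mass
$\int_{g(u)}^{g(v)}s$. For smooth $g$ its density is $g'\cdot s\circ g$. The
lobes of $s_g$ are the maximal intervals on which its primitive is monotone,
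and they have the same masses as those of $s$. Nothing else is invariant.

\begin{proposition}\label{prop:inv}
Let $s,\tilde s$ be oscillating, with zeros $t_j,\tilde t_j$. Then
$\tilde s=s_g$ for some warp $g$ if and only if there is $k\in\Z$ with
$m_j(\tilde s)=m_{j+k}(s)$ for all $j$. For each such $k$, exactly one warp
satisfies $\tilde s=s_g$ and $g(\tilde t_j)=t_{j+k}$ for all $j$. Every warp
with $\tilde s=s_g$ arises in this way.
\end{proposition}

\subsection{The signal model}
The \emph{spectrum} of a function is the support of its distributional
Fourier transform, so that $e^{i\omega t}$ has spectrum $\{\omega\}$. We
write $PW_\Sigma$ for the complex $L^2$ functions with spectrum in $\Sigma$.
Fix $0<a<b$ and put
\[
S=[-b,-a]\cup[a,b],\qquad W=b-a .
\]
The \emph{Landau rate} $|S|/2\pi=W/\pi$ is the critical density for stable
sampling of $PW_S$ at known times \cite{landau}.

Stationary will mean strictly stationary. The spectrum of a stationary
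process of finite variance is that of the function $t\mapsto\E s(0)s(t)$.
If it is compact, we use the version whose paths extend to entire functions.
Almost surely these paths have spectrum in the same set and, together with
all their derivatives, grow at most polynomially on $\R$.

\begin{definition}\label{def:noisy}
A \emph{noisy bandpass signal} is a process $s=p+\gamma$, where
\begin{enumerate}[(i)]
\item $p$ is a real stationary ergodic process of finite variance with
spectrum in $S$, possibly zero;
\item $\gamma$ is a real centered stationary Gaussian process, independent
of $p$, with a spectral density that vanishes off $S$ and has a positive
lower bound on each compact subset of the interior of $S$.
\end{enumerate}
\end{definition}

The variance of $\gamma$ may be arbitrarily small. The noise is part of the
signal before it is warped, and it is the sum $s$ that will be recovered.

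We call a real stationary ergodic process \emph{regular} if it has finite
variance, compact spectrum and almost surely oscillating paths. Its
\emph{lobe rate} is $\rho=\E\,\#\{j:t_j\in[0,1)\}$. By Lemma
\ref{lem:paths}, a noisy bandpass signal is regular and
\begin{equation}\label{eq:rate}
a/\pi\le\rho\le b/\pi .
\end{equation}
We say that it is \emph{above the Landau rate} if $\rho>W/\pi$.

\subsection{The uniqueness theorem}

\begin{theorem}\label{thm:main}
Let $P$ and $\tilde P$ be the laws on $C(\R)$ of two noisy bandpass signals,
possibly with different bands, each above its Landau rate. There are
translation-invariant Borel sets $\Omega,\tilde\Omega$ of oscillating
functions, with $P(\Omega)=\tilde P(\tilde\Omega)=1$, such that for every
warp $g$,
\[
s\in\Omega\ \text{ and }\ s_g\in\tilde\Omega
\quad\Longrightarrow\quad g\text{ is affine}.
\]
If $P=\tilde P$, one can take $\Omega=\tilde\Omega$, and $g$ is then a
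translation. In particular, two signals in $\Omega$ with the same lobe
masses are translates of each other.
\end{theorem}

By \eqref{eq:rate}, the rate condition is automatic in Logan's range.

\begin{corollary}\label{cor:octave}
If $b<2a$, every noisy bandpass signal is almost surely determined up to a
shift by its lobe masses, in the sense of Theorem \ref{thm:main}.
\end{corollary}

\begin{example}
Let $p=0$, and let $f$ be the spectral density of $\gamma$. Rice's formula
\cite{aw} gives $(\pi\rho)^2=\int\omega^2f\big/\int f$. So the theorem
applies when the root mean square frequency exceeds $W$. If $f$ is constant
on $S$, this reads $(a^2+ab+b^2)/3>(b-a)^2$, that is,
\[
b/a<(7+\sqrt{33})/4=3.186\ldots
\]
\end{example}

\begin{example}
Let $\gamma$ have constant spectral density on such a band, and let
$p_0\in PW_S$ be any real deterministic pulse. By the Cameron--Martin
theorem, $p_0+\gamma$ lies almost surely in the set $\Omega$ associated with
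$\gamma$. This set does not depend on $p_0$.
\end{example}

\begin{remark}
The theorem also covers warps $F\mapsto F\circ g$ that preserve values
instead of mass. If $F$ is a noisy bandpass signal, so is $F'$, and the lobe
masses of $F'$ are the differences of consecutive extreme values of $F$.
Thus, if the rate of extrema exceeds $W/\pi$, the ordered heights of the
peaks and troughs almost surely determine $F$ up to a shift.
\end{remark}

\section{Properties and Applications}\label{sec:app}

\subsection{Recovery of the template and the warp}
In the next two statements $P$ is the law of a noisy bandpass signal above
the Landau rate, and $\Omega$ is given by Theorem \ref{thm:main} with
$\tilde P=P$.

\begin{corollary}[Reconstruction]\label{cor:rec}
There is a Borel map $\mathcal R:\R^\Z\to C(\R)$ such that
\[
\mathcal R\big((m_{j+k}(s))_{j\in\Z}\big)=s(t_k+\cdot)
\qquad\text{for all }s\in\Omega,\ k\in\Z .
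\]
Consequently, for every $s\in\Omega$ and every warp $g$, the observation
$s_g$ determines the pair $\big(s(c+\cdot),\,g-c\big)$ for some $c\in\R$.
\end{corollary}

The exceptional set does not depend on the warp, which may therefore be
chosen after seeing the signal.

\begin{corollary}[Finite and inexact records]\label{cor:finite}
For all $\varepsilon,L>0$ there are $n\in\mathbb N$, $\delta>0$ and a
continuous map $\mathcal R':\R^{2n+1}\to C[-L,L]$ with the following
property. With probability at least $1-\varepsilon$, every vector
$(y_j)_{|j|\le n}$ with $\max_j|y_j-m_j(s)|\le\delta$ satisfies
\[
\sup_{|t|\le L}\big|\mathcal R'(y)(t)-s(t_0+t)\big|\le\varepsilon .
\]
\end{corollary}

\subsection{The Landau rate and the bandwidth}
Perturbing $s$ in a direction $h$ changes $m_j$ to first order by
$\int_{t_j}^{t_{j+1}}h$. The Landau rate is the exact threshold for this
linearized problem.

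\begin{proposition}\label{prop:lin}
Let $s$ be a noisy bandpass signal. The space of $h\in PW_S$ having integral
zero over every lobe of $s$ is almost surely $\{0\}$ if $\rho>W/\pi$, and
almost surely infinite-dimensional if $\rho<W/\pi$.
\end{proposition}

A natural way to look for the true clock is to minimize bandwidth
\cite{shape}. The true clock is indeed a minimizer, even among competitors
that have several bands and contain no noise.

\begin{proposition}\label{prop:band}
Let $s$ be a noisy bandpass signal above the Landau rate. Let $\tilde s$ be
a regular process on the same probability space, with spectrum $\Sigma$ and
lobe rate $\tilde\rho$. If $\tilde s$ is a warp of $s$ with positive
probability, then $|\Sigma|/\tilde\rho\ge|S|/\rho$.
\end{proposition}

\section{Summary and Conclusions}\label{sec:sum}

For a positive signal, a transport transform can measure a deformation only
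against a template supplied from outside. A signed signal can carry its own
template. For noisy bandpass signals above the Landau rate, the positions of
the jumps of the SCDT along the whole time axis almost surely determine the
signal up to a shift, and with it any warp that has been applied.

The result has limits. Uniqueness is proved within a set of probability one,
and not against every bandpass function. The reconstruction map depends on
the law of the signal, and we give neither an efficient algorithm nor a rate
in Corollary \ref{cor:finite}. Below the Landau rate we prove only that the
linearized problem degenerates. Whether almost sure recovery fails there is
left open, as are the critical case and the case of several bands.

\section{Proofs of results}\label{sec:proofs}

The proof of Theorem \ref{thm:main} has three steps. We first compute the
tangent space to the set of lobe sequences. It is described by the unknown
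times $t_j$. We then show that this space is nevertheless a function of the
masses alone. Finally we recover the times from the space.

We use the facts (F1)--(F5) of the Appendix and the mean dimension $\md$ of
Lemma \ref{lem:dim}. For a regular process with law $P$, the ergodic theorem
and (F1) give $0<\rho<\infty$, and $t_j/j\to1/\rho$ almost surely as
$|j|\to\infty$. Put
\[
X_j=\arctan m_j,\qquad dQ=\frac{dP}{\rho\,(t_0-t_{-1})},
\]
with $X=0$ on functions that are not oscillating. The measures $P$ and $Q$
have the same null sets. By (F3), $Q$ is a probability measure under which
the bounded sequence $X$ is stationary and ergodic. We call the law of $X$
under $Q$ the \emph{lobe law}. We write $e_j$ for the standard basis of
$\ell^2=\ell^2(\Z)$.

\subsection{The tangent space}
In this subsection $s$ is a noisy bandpass signal. Write $s=Z+Z^*$, where
$Z$ has spectrum in $[a,b]$ and $Z^*(z)=\overline{Z(\bar z)}$. Let $\cD$ be
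the space of functions whose Fourier transforms are smooth and compactly
supported in the interior of $S$. Define
\[
(Bx)_j=\frac{x_{j+1}-x_j}{1+m_j^2}.
\]
The operator $B$ is bounded and injective on $\ell^2$, and depends only on
$X$.

\begin{lemma}\label{lem:deriv}
Almost surely, for every real $H\in\cD$,
\[
\frac{X(s+\lambda H')-X(s)}{\lambda}\longrightarrow
v_H:=B\big(H(t_j)\big)_j\quad\text{in }\ell^2\text{ as }\lambda\to0 .
\]
\end{lemma}

\begin{proof}
Let $s_\lambda=s+\lambda H'$. Since $H$ is a Schwartz function, Lemma
\ref{lem:paths}(i) gives $\lambda_0,c>0$ such that
$|s_\lambda(t)|+|s'_\lambda(t)|\ge c(1+|t|)^{-3}$ for all $t$ and all
$|\lambda|\le\lambda_0$. Thus the zeros of $s_\lambda$ are simple, and they
move with the uniformly bounded velocity $-H'/s_\lambda'$. They therefore
form disjoint smooth curves $t_j(\lambda)$, defined for all
$|\lambda|\le\lambda_0$, with $|t_j(\lambda)-t_j|\le C|\lambda|$. Almost
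surely $s(0)\ne0$, so for small $\lambda$ this is the standard indexing. As
$s_\lambda$ vanishes at the ends of each lobe,
\[
\frac{d}{d\lambda}m_j(s_\lambda)=H(t_{j+1}(\lambda))-H(t_j(\lambda)).
\]
The right side is $O((1+|j|)^{-2})$ uniformly in $\lambda$. The claim
follows from the chain rule and dominated convergence.
\end{proof}

The \emph{tangent space} $\cT=\cT(s)$ is the closed complex span of the
vectors $v_H$.

For $H\in PW_S$, write $H=H_++H_-$ with spectra in $[a,b]$ and $[-b,-a]$.
Since $Z^*(t_j)=-Z(t_j)$, the function $\ell_H=H_-Z-H_+Z^*$ satisfies
\begin{equation}\label{eq:logan}
\ell_H(t_j)=Z(t_j)H(t_j).
\end{equation}
It grows at most polynomially on $\R$ and has spectrum in $[-W,W]$.

\begin{lemma}\label{lem:ker}
Let $\cK=\{H\in PW_S:H(t_j)=0\text{ for all }j\}$. If $\rho>W/\pi$, then
$\cK=\{0\}$ almost surely.
\end{lemma}

\begin{proof}
Otherwise $\md\cK>0$. Choose $0<\delta<\min(W,\pi\md\cK)$ and let
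$\Sigma=\{a\le|\omega|\le a+\delta\}$. Then $\md PW_\Sigma<\md\cK$. By Lemma
\ref{lem:dim}, the orthogonal projection from $\cK$ to $PW_\Sigma$ almost
surely has a nonzero kernel. Let $H\neq0$ lie in this kernel.

By \eqref{eq:logan}, $\ell_H$ has at least $(2\rho+o(1))r$ zeros in
$|z|\le r$. Since $2\rho>2W/\pi$, (F1) gives $\ell_H=0$, that is,
$H_-Z=H_+Z^*$. By Lemma \ref{lem:paths}(ii), every zero of $Z$ is then a
zero of $H_+$ of at least the same multiplicity. By Lemma
\ref{lem:paths}(iii) and (F1), $Z$ has $(W/\pi+o(1))r$ zeros in $|z|\le r$.
The spectrum of $H_+$ lies in $[a+\delta,b]$, so (F1) forces $H_+=0$. Then
$H_-=0$ as well, a contradiction.
\end{proof}

Let $\cD_W$ be the space of Schwartz functions with spectrum in $[-W,W]$.
Let $I\subset\Z$ have finite complement. Let $(t_j)_{j\in I}$ be strictly
increasing, with $t_j/j$ tending to a positive limit, and let $\eta_j$ be
nonzero complex weights of at most polynomial growth. Define
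\begin{equation}\label{eq:G}
x^\ell=\big(\eta_j\ell(t_j)\big)_{j\in I},\qquad
\cG(t,\eta,W)=\overline{\{x^\ell:\ell\in\cD_W\}}\subset\ell^2(I).
\end{equation}
For our signal we take $I=\Z$ and $\eta_j=1/Z(t_j)$, which is allowed by
Lemma \ref{lem:paths}(i). We denote the resulting space by $\cG(s)$.

\begin{lemma}\label{lem:tangent}
If $\rho>W/\pi$, then $\md\cT=W/\pi$. Moreover, almost surely
\[
\cG(s)=\{x\in\ell^2:Bx\in\cT\},
\]
and this space has infinite codimension.
\end{lemma}

\begin{proof}
The map $H\mapsto(H(t_j))_j$ on $\cD$ is densely defined in $PW_S$. It is
closable because point evaluations are continuous on $PW_S$. Its closure $T$
has kernel contained in $\cK=\{0\}$. By Lemma \ref{lem:dim}(iii), the
closure $\mathcal C$ of $T\cD$ has mean dimension $W/\pi$. So does
$\cT=\overline{B\mathcal C}$, since $B$ is injective.

For $H\in\cD$ we have $\ell_H\in\cD_W$, so \eqref{eq:logan} gives
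$\mathcal C\subset\cG(s)$. Lemma \ref{lem:dim}(iii), applied to the closure
of $\ell\mapsto x^\ell$, gives $\md\cG(s)\le\md PW_{[-W,W]}=W/\pi$. Hence
$\cG(s)=\mathcal C$. The space $\{x:Bx\in\cT\}$ also contains $\mathcal C$,
and $B$ maps it injectively into $\cT$. So it too equals $\mathcal C$.
Finally $\md\mathcal C^\perp=\rho-W/\pi>0$, and Lemma \ref{lem:dim}(iv)
applies.
\end{proof}

\subsection{The masses determine the tangent space}
Consider first any regular process, with spectrum in a compact symmetric set
$\Sigma$. Let
\[
\kappa=\frac{|\Sigma|}{2\pi\rho}
\]
be its number of degrees of freedom per lobe. Let $N=(N_j)_{j\in\Z}$ be
independent standard Gaussian variables, independent of $s$. In this
subsection $\E$ and the differential entropy $\Ent$ refer to $Q$ and $N$,
unless stated otherwise. For $\sigma>0$ choose a Borel function
$\xi_\sigma:\R^\Z\to\R$ with
\[
\xi_\sigma(X+\sigma N)=\E[N_0\mid X+\sigma N],
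\]
and set
\[
q(\sigma)=\E\,\xi_\sigma(X+\sigma N)^2,\qquad
J_\sigma(X)=\big(\E[\xi_\sigma(X+\sigma N)N_k\mid X]\big)_{k\in\Z}.
\]
Then $\E\langle J_\sigma,e_0\rangle=q(\sigma)$, and Bessel's inequality gives
$\E\|J_\sigma\|^2\le q(\sigma)\le1$. Let
$q_*=\limsup_{\sigma\to0}q(\sigma)$. Choose $\sigma_i\to0$ such that
$q(\sigma_i)\to q_*$ and $J_{\sigma_i}$ converges weakly in the Hilbert
space of square integrable $\ell^2$-valued functions of $X$. The limit $J$
satisfies
\begin{equation}\label{eq:J}
\E\langle J(X),e_0\rangle=q_*,\qquad \E\|J(X)\|^2\le q_* .
\end{equation}
Only the lobe law was used to construct $q_*$ and $J$. We fix one Borel
function $J$ for each lobe law.

The idea is that a denoiser detects the part of $N$ normal to $\cT$ and
cannot detect the tangential part. We begin by showing that it detects
enough. Write $X^n=(X_0,\dots,X_{n-1})$, and similarly $N^n$.

\begin{lemma}\label{lem:entropy}
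For a regular process and every $\delta>0$ there is $C$ such that, for all
$0<\sigma<1$,
\[
\limsup_{n\to\infty}\frac1n\Ent(X^n+\sigma N^n)
\le(1-\kappa-\delta)\log\sigma+C .
\]
\end{lemma}

\begin{proof}
Let $\Sigma_\varepsilon$ be the $\varepsilon$-neighborhood of $\Sigma$. It is
a finite union of intervals. Fix $\varepsilon>0$ such that
$(1+\varepsilon)|\Sigma_\varepsilon|/(2\pi\rho)+3\varepsilon<\kappa+\delta$,
and then $\theta\in(0,1)$ such that $Q(t_1-t_0\le\theta)<\varepsilon$. Put
$L=(1+\varepsilon)n/\rho$. Constants $C$ will not depend on $n$ or $\sigma$.
Call a sequence of events \emph{likely} if its $P$-probability tends to $1$
as $n\to\infty$. Its $Q$-probability then tends to $1$ too.

\emph{Step 1: encoding the signal.} Let $s_L$ be the part of the Fourier
series of $s|_{[0,L]}$ with frequencies $2\pi k/L\in\Sigma_\varepsilon$. It
lies in a fixed real space of dimension
$D\le L|\Sigma_\varepsilon|/2\pi+C$. The $k$th Fourier coefficient of
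$e^{i\omega t}$ on $[0,L]$ has modulus at most $2/|L\omega-2\pi k|$. For
$\omega\in\Sigma$, the squared moduli of the omitted coefficients thus sum
to $O(1/L)$. Integrating against the spectral measure gives
$\E_P\|s-s_L\|_{L^2[0,L]}^2=O(1)$.

It is therefore likely that $\|s-s_L\|_{L^2[0,L]}\le\sigma\sqrt L$. By the
ergodic theorem it is also likely that $\|s_L\|_{L^2[0,L]}\le C\sqrt L$. A
ball of radius $C\sqrt L$ in dimension $D$ has a $\sigma\sqrt L$-net of at
most $(1+2C/\sigma)^D$ points. So it is likely that some point $s^\sharp$ of
this net satisfies $\|s-s^\sharp\|_{L^1[0,L]}\le2\sigma L$.

\emph{Step 2: encoding the masses.} Call $j$ \emph{good} if the lobes $j-1$,
$j$ and $j+1$ are all longer than $\theta$, and \emph{bad} otherwise. By the
ergodic theorem it is likely that $t_n\le L-1$ and that at most
$3\varepsilon n$ of the indices $0,\dots,n-1$ are bad. For $0\le j\le n$
choose a cell $I_j=[k\theta,(k+1)\theta]$, $k\ge0$, containing $t_j$. Record
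these cells, the sign of $m_0$ and the set of bad indices. The cells form a
nondecreasing sequence, so there are at most $e^{Cn}$ such records. For each
bad $j$, also record $X_j$ to within $\sigma$. This has at most
$(4/\sigma)^{3\varepsilon n}$ outcomes.

If $j$ is good and $m_j>0$, then
\[
m_j=\max_{u\in I_j,\ v\in I_{j+1}}\int_u^v s ,
\]
and if $m_j<0$ the same holds with a minimum. Replacing $s$ by $s^\sharp$
changes this quantity by at most the integral of $|s-s^\sharp|$ over
$[t_{j-1},t_{j+2}]\cap[0,L]$. These errors add up to at most $6\sigma L$.
Since $\arctan$ is $1$-Lipschitz, for large $n$ we obtain a deterministic
finite set $\cN\subset\R^n$ with
\[
\log(|\cN|+1)\le n\big((\kappa+\delta)\log(1/\sigma)+C\big),
\]
such that $X^n$ is likely to be within $\ell^1$-distance $C\sigma n$ of
$\cN$.

\emph{Step 3: entropy.} Let $\Lambda$ be the first point of $\cN$ within
that distance of $X^n$, or a symbol $*$ if there is none. Put
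$Y=X^n+\sigma N^n$. Then $\Ent(Y)\le\Ent(Y\mid\Lambda)+\log(|\cN|+1)$. A
random vector $V\in\R^n$ with a density satisfies
$\Ent(V)\le n\log(2e\,\E\|V\|_1/n)$, by comparison with a product of Laplace
densities. Given any value $\Lambda\ne*$, apply this to $Y-\Lambda$ to get
the bound $n\log(C\sigma)$. Given $\Lambda=*$, apply it to $Y$ to get the
bound $Cn$. Since $Q(\Lambda=*)\to0$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:q}
For a regular process, $q_*\ge1-\kappa$.
\end{lemma}

\begin{proof}
Conditioning on more variables increases the mean square of a conditional
expectation. Hence (F4) and stationarity give
\[
\sigma\frac{d}{d\sigma}\Ent(X^n+\sigma N^n)
=\E\big\|\E[N^n\mid X^n+\sigma N^n]\big\|^2\le n\,q(\sigma).
\]
Let $q'>q_*$, and choose $\sigma_0<1$ with $q\le q'$ on $(0,\sigma_0]$. We
have $\Ent(X^n+\sigma_0N^n)\ge\Ent(\sigma_0N^n)\ge n\log\sigma_0$.
Integrating from $\sigma$ to $\sigma_0$ yields
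\[
\frac1n\Ent(X^n+\sigma N^n)\ge\log\sigma_0+q'\log(\sigma/\sigma_0).
\]
Compare this with Lemma \ref{lem:entropy}, divide by $\log\sigma<0$, and let
$\sigma\to0$. We get $q'\ge1-\kappa-\delta$ for every $\delta>0$.
\end{proof}

Next we show that the denoiser cannot detect tangential directions. The
reason is that a small move in such a direction barely changes the law of a
noisy signal.

\begin{lemma}\label{lem:orth}
For a noisy bandpass signal, $J(X)\perp\cT$ almost surely.
\end{lemma}

\begin{proof}
Fix a real $H\in\cD$ and write $v=v_H$. Let $R\ge1$, and let $\varphi(s)$ be
a real Borel function with $|\varphi|\le1$ that vanishes where $\|v\|>R$. We
claim that
\begin{equation}\label{eq:weak}
\E\big[\varphi\,\langle J_\sigma(X),v\rangle\big]\longrightarrow0
\qquad(\sigma\to0).
\end{equation}
This suffices. By weak convergence it gives
$\E[\varphi\langle J,v\rangle]=0$ for all such $\varphi$, so that
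$\langle J,v_H\rangle=0$ almost surely. We then let $H$ run through a
countable set that is dense among the real elements of $\cD$ in the Schwartz
topology.

Let $\xi_\sigma^M$ be $\xi_\sigma$ truncated at $\pm M$. For $y\in\R^\Z$
define, averaging over $N$ only,
\[
\psi_\sigma(y)=\E\,\xi^M_\sigma(y+\sigma N),\qquad
J^M_\sigma(y)=\big(\E\,\xi^M_\sigma(y+\sigma N)N_k\big)_k .
\]
Then $|\psi_\sigma|\le M$ and $\|J_\sigma^M\|\le M$. By Jensen's inequality
$\E\,\xi_\sigma(X+\sigma N)^4\le3$, and so
$\E\|J_\sigma(X)-J_\sigma^M(X)\|^2\le3/M^2$ for all $\sigma$. It is thus
enough to prove \eqref{eq:weak} for $J^M_\sigma$ with $M$ fixed.

For real $u\in\ell^2$, the Cameron--Martin formula gives
\[
\psi_\sigma(y+\sigma u)
=\E\Big[\xi^M_\sigma(y+\sigma N)\,e^{\langle u,N\rangle-\|u\|^2/2}\Big].
\]
By the Cauchy--Schwarz inequality, for $\|u\|\le1$,
\begin{equation}\label{eq:taylor}
\big|\psi_\sigma(y+\sigma u)-\psi_\sigma(y)-\langle J^M_\sigma(y),u\rangle\big|
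\le M\big(e^{\|u\|^2}-1-\|u\|^2\big)^{1/2}\le M\|u\|^2 .
\end{equation}
Fix $0<\varepsilon\le1/(2R)$ and put
\[
\Delta_\sigma=\psi_\sigma\big(X(s+\sigma\varepsilon H')\big)
-\psi_\sigma\big(X(s)\big).
\]
The signed measure $\varphi Q$ is absolutely continuous with respect to $P$,
and $|\psi_\sigma|\le M$. So (F5) gives $\E[\varphi\Delta_\sigma]\to0$.

By Lemma \ref{lem:deriv}, the vector
$u=(X(s+\sigma\varepsilon H')-X(s))/\sigma$ satisfies
$\|u-\varepsilon v\|\le\varepsilon^2$ on an event whose probability tends to
$1$. On this event, where $\varphi\ne0$, we have $\|u\|\le2R\varepsilon\le1$,
and \eqref{eq:taylor} gives
\[
\big|\Delta_\sigma-\varepsilon\langle J^M_\sigma(X),v\rangle\big|
\le5MR^2\varepsilon^2 .
\]
Off this event, where $\varphi\ne0$, the left side is at most $3M$. Therefore
\[
\limsup_{\sigma\to0}\big|\E[\varphi\langle J^M_\sigma(X),v\rangle]\big|
\le5MR^2\varepsilon .
\]
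Letting $\varepsilon\to0$ proves the claim.
\end{proof}

\begin{proposition}\label{prop:meas}
Let $s$ be a noisy bandpass signal above the Landau rate, and let $\Pi$ be
the orthogonal projection onto $\cT^\perp$. Then $q_*=1-W/(\pi\rho)$ and,
almost surely,
\begin{equation}\label{eq:meas}
\langle\Pi e_k,e_{k+i}\rangle=\big\langle J\big((X_{j+k})_j\big),e_i\big\rangle
\qquad\text{for all }i,k\in\Z .
\end{equation}
In particular, $\cT$ is given by a function of $X$ that depends only on the
lobe law.
\end{proposition}

\begin{proof}
Here $\kappa=W/(\pi\rho)$. Lemmas \ref{lem:tangent} and \ref{lem:dim}(i)
give $\E\|\Pi e_0\|^2=1-\kappa$. By Lemma \ref{lem:orth},
$\langle J,\Pi e_0\rangle=\langle J,e_0\rangle$. So by \eqref{eq:J} and Lemma
\ref{lem:q},
\[
\E\|J-\Pi e_0\|^2\le q_*-2q_*+(1-\kappa)\le0 .
\]
Hence $q_*=1-\kappa$ and $\Pi e_0=J(X)$. This is \eqref{eq:meas} for $k=0$.
The other values of $k$ follow from the invariance in (F3).
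\end{proof}

\subsection{The tangent space determines the times}
The next two lemmas are deterministic statements about the spaces
\eqref{eq:G}. The space $\cD_W$ is closed under translations and under
multiplication by polynomials. By the Paley--Wiener theorem, if
$\ell\in\cD_W$ vanishes at $z\in\C$, then $\ell(t)/(t-z)$ belongs to $\cD_W$.

\begin{lemma}\label{lem:irred}
If $\cG=\cG(t,\eta,W)\ne\ell^2(I)$, then every bounded real diagonal operator
that maps $\cG$ into itself is a scalar.
\end{lemma}

\begin{proof}
Such an operator is self-adjoint, so its spectral projections preserve $\cG$
and $\cG^\perp$. If it is not a scalar, there is a partition of $I$ into two
nonempty sets whose indicator functions preserve both spaces. One of the two
sets supports a nonzero vector $\bar w\in\cG^\perp$. The other supports a
nonzero vector $x\in\cG$, because no coordinate vanishes identically on
$\cG$. For $y\in\ell^2(I)$ define the meromorphic function
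\[
\Gamma_y(z)=\sum_{j\in I}\frac{w_jy_j}{t_j-z}.
\]
Then $\Gamma_x=0$. Choose $\ell_0\in\cD_W$ such that $w_j\ell_0(t_j)\ne0$ for
some $j$, so that $\Gamma_{x^{\ell_0}}\not\equiv0$. For $\ell\in\cD_W$ and
$z\notin\{t_j\}$, the function
\[
t\longmapsto\frac{\ell(t)\ell_0(z)-\ell_0(t)\ell(z)}{t-z}
\]
lies in $\cD_W$. Its weighted samples are orthogonal to $\bar w$, that is,
\[
\ell_0(z)\,\Gamma_{x^\ell}(z)=\ell(z)\,\Gamma_{x^{\ell_0}}(z).
\]
Take $\ell_n\in\cD_W$, $n\ge1$, with $x^{\ell_n}\to x$. Then
$\Gamma_{x^{\ell_n}}\to0$ uniformly on compact sets that avoid the $t_j$. So
$\ell_n\to0$ uniformly on every circle that avoids the $t_j$ and the zeros of
$\Gamma_{x^{\ell_0}}$. By the maximum principle $\ell_n\to0$ at every point.
Hence $x=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:nodes}
Let $I=\Z$. If $\cG(t,\eta,W)=\cG(\tilde t,\tilde\eta,\tilde W)$ and this
space has codimension at least $3$, then $t_j=\alpha\tilde t_j+\beta$ for
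some $\alpha>0$, $\beta\in\R$ and all $j$.
\end{lemma}

\begin{proof}
Call the common space $\cG$, and let $I'=\Z\setminus\{0,1\}$. For $i=0,1$ let
$\cG_i\subset\ell^2(I')$ be the closure of $\{x|_{I'}:x\in\cG,\ x_i=0\}$.
Every $x\in\cG$ with $x_i=0$ is a limit of vectors $x^\ell$ with
$\ell(t_i)=0$: correct any approximating sequence by small multiples of one
function that does not vanish at $t_i$. The functions in $\cD_W$ that vanish
at $t_i$ are exactly those in $(t-t_i)\cD_W$. Therefore
\[
\cG_i=\cG\big((t_j)_{j\in I'},\,(\eta_j(t_j-t_i))_{j\in I'},\,W\big).
\]
It follows that $\cG_1=r\,\cG_0$, where $r$ is the diagonal operator with
entries
\[
r_j=\frac{t_j-t_1}{t_j-t_0}=1-\frac{t_1-t_0}{t_j-t_0},\qquad j\in I'.
\]
These entries are positive and tend to $1$, so $r$ is bounded and invertible.

The spaces $\cG_i$ were defined from $\cG$ alone. Hence also
$\cG_1=\tilde r\,\cG_0$, with $\tilde r$ formed from the $\tilde t_j$, and
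$\tilde r^{-1}r$ preserves $\cG_0$. Some nonzero vector of $\cG^\perp$
vanishes at the indices $0$ and $1$, so $\cG_0\ne\ell^2(I')$. By Lemma
\ref{lem:irred}, $r_j/\tilde r_j$ is constant, and the constant is its limit
$1$. Thus
$(t_j-t_0)/(t_1-t_0)=(\tilde t_j-\tilde t_0)/(\tilde t_1-\tilde t_0)$ for all
$j$.
\end{proof}

\subsection{Proofs for Section \ref{sec:main}}

\begin{proof}[Proof of Proposition \ref{prop:inv}]
Let $F,\tilde F$ be primitives of $s,\tilde s$. The relation $\tilde s=s_g$
says that $F\circ g-\tilde F$ is constant. The zeros of the signals are the
local extrema of the primitives. So $g(\tilde t_j)=t_{j+k}$ for some $k$, and
the masses agree. Conversely, suppose the masses agree for some $k$.
Normalize so that $\tilde F(\tilde t_j)=F(t_{j+k})$ for all $j$. The
primitives are strictly monotone on each lobe. Hence the only possible
choice on $[\tilde t_j,\tilde t_{j+1}]$ is
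$g=(F|_{[t_{j+k},t_{j+k+1}]})^{-1}\circ\tilde F$, and these pieces form a
warp.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose first that the two lobe laws differ. Being ergodic, they are carried
by disjoint shift-invariant Borel subsets of $\R^\Z$. Let $\Omega$ and
$\tilde\Omega$ consist of the oscillating functions whose sequences $X$ lie
in these subsets. By Proposition \ref{prop:inv}, no element of
$\tilde\Omega$ is a warp of an element of $\Omega$.

Now suppose that the lobe laws agree, so that the same $J$ serves for both.
Let $\Omega$ be the set of oscillating paths of polynomial growth, with
spectrum in $S$ and $t_j/j\to1/\rho$, that satisfy Lemma
\ref{lem:paths}(i), the almost sure conclusions of Lemma \ref{lem:tangent},
and \eqref{eq:meas}. These conditions are Borel and translation invariant,
and they hold almost surely. Define $\tilde\Omega$ in the same way.

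Let $s\in\Omega$ and $\tilde s=s_g\in\tilde\Omega$. After translating $s$ we
may assume that $g(\tilde t_j)=t_j$ for all $j$. Then $X(s)=X(\tilde s)$. By
\eqref{eq:meas}, $\cT(s)=\cT(\tilde s)$. The operators $B$ also agree, so
Lemma \ref{lem:tangent} gives $\cG(s)=\cG(\tilde s)$. By Lemma
\ref{lem:nodes} there is an affine warp $A(t)=\alpha t+\beta$ with
$A(\tilde t_j)=t_j$. Comparing densities of zeros gives
$\tilde\rho=\alpha\rho$.

The signals $s_A$ and $\tilde s$ have the same zeros and the same lobe
masses. Hence
\[
U(t)=\int_{\tilde t_0}^t(s_A-\tilde s)
\]
has a zero of order at least two at each $\tilde t_j$. This gives at least
$(4\tilde\rho+o(1))r$ zeros in $|z|\le r$. The spectrum of $U$ lies in
$[-b',b']$, where $b'=\max(\alpha b,\tilde b)$. By \eqref{eq:rate} and the
hypothesis, $b=a+W<2\pi\rho$, and likewise $\tilde b<2\pi\tilde\rho$. Thus
$2b'/\pi<4\tilde\rho$, and (F1) gives $U=0$.

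We have shown that $s_A=s_g$ and $A(\tilde t_j)=g(\tilde t_j)$. By the
uniqueness in Proposition \ref{prop:inv}, $g=A$. If $P=\tilde P$, then
$\Omega=\tilde\Omega$ and $\alpha=\tilde\rho/\rho=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:octave}]
If $b<2a$, then \eqref{eq:rate} gives $\pi\rho\ge a>W$.
\end{proof}

\subsection{Proofs for Section \ref{sec:app}}

\begin{proof}[Proof of Corollary \ref{cor:rec}]
Let $\Omega_0=\{s\in\Omega:s(0)=0\}$. Two elements of $\Omega_0$ with the
same masses are related by a warp that fixes $0$. By Theorem \ref{thm:main}
this warp is the identity. So $s\mapsto(m_j(s))_j$ is an injective Borel map
on $\Omega_0$. By the Lusin--Souslin theorem \cite[\S15.A]{kechris}, its
image and its inverse are Borel. Extend the inverse by zero to obtain
$\mathcal R$. The formula holds because $s(t_k+\cdot)\in\Omega_0$.

Given $s_g$, number its lobes starting from any one of them and apply
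$\mathcal R$ to their masses. This gives $s(t_k+\cdot)$ for some $k$. The
formula in the proof of Proposition \ref{prop:inv} then gives $g-t_k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Under any probability measure on $\R^\Z$, a Borel map into a separable Banach
space is a limit in probability of continuous maps that depend on finitely
many coordinates. Indeed, it is a limit of simple maps, and indicator
functions can be so approximated. Choose such a map $\mathcal R'$ that is
within $\varepsilon/2$ of $\mathcal R$ in $C[-L,L]$ with probability at least
$1-\varepsilon/2$. The oscillation of $\mathcal R'$ on the cube of radius
$\delta$ around $(m_j)_{|j|\le n}$ tends to zero with $\delta$. For small
$\delta$ it is therefore at most $\varepsilon/2$ with probability at least
$1-\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
Since $a>0$, differentiation is a bijection of $PW_S$. Elements of $PW_S$
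vanish at infinity, so the space in question is $\{H':H\in\cK\}$. The first
assertion is Lemma \ref{lem:ker}. For the second, let $T$ be the closed
sampling operator from the proof of Lemma \ref{lem:tangent}. Lemma
\ref{lem:dim} gives $\md\cK\ge\md\ker T\ge W/\pi-\rho>0$, so $\cK$ is almost
surely infinite-dimensional.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:band}]
By the first paragraph of the proof of Theorem \ref{thm:main}, the two lobe
laws agree. They therefore have the same $q_*$. Proposition \ref{prop:meas}
for $s$ and Lemma \ref{lem:q} for $\tilde s$ give
\[
1-\frac{|S|}{2\pi\rho}=q_*\ge1-\frac{|\Sigma|}{2\pi\tilde\rho}.\qedhere
\]
\end{proof}

\section{Appendix}

\subsection{Classical facts}\

\smallskip\noindent\textbf{(F1)} \emph{Density of zeros} (Titchmarsh,
Cartwright, Levinson; see \cite[Lecture 17]{levin}). Let $f\ne0$ be a
function of polynomial growth whose spectrum has a convex hull of finite
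length $w$. Its entire extension has $(w/\pi)r+o(r)$ zeros in $|z|\le r$,
counted with multiplicity.

\smallskip\noindent\textbf{(F2)} \emph{Spectral gaps force oscillation}
(Logan; see \cite[Proposition 1 and Theorem 1]{en}). Let $f\ne0$ be real, of
polynomial growth, with compact spectrum disjoint from $(-a,a)$. Then $f$
has at least $(a/\pi+o(1))r$ sign changes in $(0,r]$.

\smallskip\noindent\textbf{(F3)} \emph{Palm inversion}
\cite[Chapter 1]{bb}. For a regular process, $Q$ is a probability measure,
and the law of $s(t_0+\cdot)$ under $Q$ is the Palm law of the zeros. That
is, for Borel $\phi\ge0$,
\[
\E_P\sum_{t_j\in[0,1)}\phi\big(s(t_j+\cdot)\big)
=\rho\,\E_Q\,\phi\big(s(t_0+\cdot)\big).
\]
Moving the origin to the next zero preserves the Palm law and is ergodic.

\smallskip\noindent\textbf{(F4)} \emph{De Bruijn's identity} (see
\cite{gsv}). Let $V\in\R^n$ be a bounded random vector, let $N$ be an
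independent standard Gaussian vector, and let $p_\sigma$ be the density of
$Y=V+\sigma N$. Then
$\frac{d}{d\sigma}\Ent(Y)=\sigma\E\|\nabla\log p_\sigma(Y)\|^2$ and
$\E[N\mid Y]=-\sigma\nabla\log p_\sigma(Y)$.

\smallskip\noindent\textbf{(F5)} \emph{Continuity of translations.} Let $P$
be the law of a noisy bandpass signal, let $h\in\cD$ be real, and let $\mu$
be a finite signed measure with $\mu\ll P$. Then the image of $\mu$ under
$s\mapsto s+\lambda h$ tends to $\mu$ in total variation as $\lambda\to0$.

Indeed, $\int|\widehat h|^2/f<\infty$, where $\widehat h$ is the Fourier
transform of $h$ and $f$ is the spectral density of $\gamma$. So $h$ lies in
the Cameron--Martin space of $\gamma$ \cite[Chapter 2]{bogachev}. This gives
the claim for the law of $\gamma$, and for $\mu=P$ by convolution. It extends
to $\mu=\phi P$ with $\phi$ bounded and continuous by dominated convergence,
and to all $\phi\in L^1(P)$ by density.

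\subsection{Sample paths}

\begin{lemma}\label{lem:paths}
A noisy bandpass signal $s=Z+Z^*$ is regular and satisfies \eqref{eq:rate}.
Moreover, almost surely:
\begin{enumerate}[(i)]
\item for some random $c>0$, both $|s(t)|+|s'(t)|$ and $|Z(t)|$ are at least
$c(1+|t|)^{-3}$ for all $t\in\R$;
\item $Z$ and $Z^*$ have no common zero in $\C$;
\item the spectrum of $Z$ is $[a,b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $V$ be either $(s,s')$ or $Z$, viewed as a stationary process in
$\R^2$. The contribution of $\gamma$ to $V(0)$ is a nondegenerate Gaussian
vector independent of $p$, so $V(0)$ has a bounded density. By the Sobolev
inequality, $M_n=\sup_{[n,n+1]}|V'|$ has a finite second moment, which does
not depend on $n$. Let $0<r\le M$. If $M_n\le M$ and $|V|\le r$ somewhere in
$[n,n+1]$, then $|V|\le2r$ at a point of a fixed grid of mesh at most $r/M$.
Hence
\[
P\Big(\inf_{[n,n+1]}|V|\le r\Big)\le CMr+CM^{-2}.
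\]
Letting $r\to0$ and then $M\to\infty$ shows that $V$ has no zeros. Taking
$M=|n|$ and $r=|n|^{-3}$, the Borel--Cantelli lemma gives (i).

(ii) Real common zeros are excluded by (i). A non-real common zero gives a
zero of $V(z)=(Z(z),Z(\bar z))\in\C^2$ in the upper half-plane. There the
contribution of $\gamma$ is a circular complex Gaussian vector. It is
nondegenerate, because $e^{i\omega z}$ and $e^{i\omega\bar z}$ are linearly
independent functions of $\omega\in(a,b)$. So the density of $V(z)$ is
bounded, locally uniformly in $z$. On a closed square in the upper
half-plane, the grid argument bounds the probability that $V$ has a zero and
Lipschitz constant at most $M$ by $C(M/r)^2r^4$. Let $r\to0$ and then
$M\to\infty$.

(iii) For each open subinterval of $(a,b)$ with rational endpoints, test $Z$
against a nonzero Schwartz function with spectrum in that subinterval. The
result has a nondegenerate independent Gaussian summand, so it is almost
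surely nonzero.

Finally, $\gamma$ is mixing because it has a spectral density. The product of
an ergodic flow and a mixing flow is ergodic, so $s$ is ergodic. Its real
zeros are simple by (i). By (F2), applied to $s(t)$ and $s(-t)$, its paths
are oscillating. The ergodic theorem with (F1) and (F2) gives
\eqref{eq:rate}.
\end{proof}

\subsection{Mean dimension}
We use the von Neumann dimension familiar from the theory of random operators
\cite{lpv}, and prove the properties that we need. Fix a regular process. We
identify $\ell^2$ with the square summable functions on the zero set
$\{t_j\}$. Translations of time then act unitarily on $L^2(\R)$, and also
between the spaces $\ell^2$ attached to $s$ and to its translates.

A family of closed subspaces of, or closed operators between, these spaces is
\emph{covariant} if it depends measurably on $s$ and commutes with this
action. All subspaces and operators to which we apply $\md$ are covariant.
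They are measurable because they are obtained from countably many measurable
vectors by taking closed spans, orthogonal complements and graph closures.
Let $\chi_n$ be multiplication by the indicator of the time interval
$[n,n+1)$. For a covariant subspace $E$ with orthogonal projection $\Pi_E$,
put
\[
\md E=\E_P\Tr(\chi_0\Pi_E\chi_0).
\]

\begin{lemma}\label{lem:dim}
Let $E$ and $E'$ be covariant subspaces.
\begin{enumerate}[(i)]
\item $\md PW_\Sigma=|\Sigma|/2\pi$. If $E\subset\ell^2$, then
$\md E=\rho\,\E_Q\|\Pi_Ee_0\|^2$. In particular $\md\ell^2=\rho$.
\item $\md$ is additive over orthogonal sums. If $E\subset E'$ and
$\md E'\le\md E<\infty$, then $E=E'$ almost surely.
\item If $T$ is a covariant closed operator, densely defined in $E$, then
\[
\md E=\md\ker T+\md\overline{\operatorname{ran}T}.
\]
\item If $\md E>0$, then $E$ is almost surely infinite-dimensional.
\end{enumerate}
\end{lemma}

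\begin{proof}
(i) The reproducing kernel of $PW_\Sigma$ equals $|\Sigma|/2\pi$ on the
diagonal. The second formula is (F3).

(ii) Additivity is clear. If a covariant subspace has mean dimension zero,
stationarity shows that its projection annihilates the range of every
$\chi_n$. The subspace is therefore zero. Apply this to $E'\ominus E$.

(iii) Let $U$ be the partial isometry in the polar decomposition of $T$,
extended by zero on $E^\perp$. It is covariant by uniqueness. Then $U^*U$ and
$UU^*$ are the projections onto $E\ominus\ker T$ and
$\overline{\operatorname{ran}T}$. By stationarity,
\[
\E_P\Tr(\chi_0U^*U\chi_0)=\sum_n\E_P\|\chi_nU\chi_0\|_{HS}^2
=\sum_n\E_P\|\chi_0U\chi_{-n}\|_{HS}^2=\E_P\Tr(\chi_0UU^*\chi_0).
\]

(iv) The ordinary dimension of $E$ is $\sum_n\Tr(\chi_n\Pi_E\chi_n)$. The
terms form a nonnegative stationary sequence with positive mean, so the sum
is infinite with positive probability. This event is translation invariant,
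and hence has probability one.
\end{proof}

\end{document}
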